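# Decay of correlations above the transition to chaos in mean-field random networks with cell-type-specific connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of chaos in random neural networks assumes that, above the transition, the network forgets its past. We prove this for tanh networks with zero-mean Gaussian couplings, finitely many cell types and an irreducible variance matrix $\mathbf M$. The initial condition is Gaussian and independent of the couplings, and the limit of infinite size is taken first. Whenever the leading eigenvalue $\Lambda_1$ of $\mathbf M$ exceeds 1, activity persists and the autocorrelation of every type decays exponentially in the lag, uniformly in the age of the network. No stationarity, symmetry or proximity to the transition is assumed. If the variances converge, the autocorrelation converges to a stationary solution with exactly one mode at long lags. Finally, for $\Lambda_1>1$ a linear readout without feedback can approximate any bounded, uniformly continuous target, with squared weight norm proportional to its duration. For $\Lambda_1<1$, nonzero periodic targets require exponentially large weights.

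---

Sompolinsky, Crisanti and Sommers described the active phase of a large random network by a stationary autocorrelation that decays to zero [1]. Aljadeff, Stern and Sharpee extended the theory to several cell types [2]. They located the transition at $\Lambda_1=1$, proposed a count of autocorrelation modes above it, and found numerically that a small hyper-excitable group can make a silent network trainable.

The decay of the autocorrelation is an input to this picture. The mean-field equations also have static solutions, and the stationary equation has oscillating ones. For one type, the decaying solution is selected by a formal stability analysis [1,3]. For several types it is specified by boundary conditions at infinite lag [4]. Recent work on Lyapunov spectra and predictability builds on the same stationary state [5–7]. Rigorous results cover the mean-field limit on bounded time intervals [8,9], the spectral radius [10], and linear dynamics [11]. To our knowledge it has not been shown, even for one type at general gain, that the nonlinear dynamics cannot freeze, become periodic, or slow down indefinitely.

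Here we exclude all three possibilities for every irreducible architecture with $\Lambda_1>1$. We then apply the result to the modes and to the computational capacity discussed in [2].

The proof compares two copies of the network, a classical device [12]. To bound the correlation between times $s<t$, we tune the initial overlap so that the copies still nearly agree at $s$ and are nearly orthogonal at $t$. This splits the autocorrelation into two positive semidefinite parts, one small at each of the two times. The splitting is in the spirit of the spectral approach to noise sensitivity [13]. One step adapts Datko's principle that square integrability implies exponential stability [14].

***The critical point.*** There are $D$ types, and type $c$ contains $N_c=\alpha_cN$ neurons. With $\phi=\tanh$, the dynamics are

$$\dot x_i=-x_i+\sum_jJ_{ij}\phi(x_j).\tag{1}$$

The $J_{ij}$ are independent centered Gaussians, with variance $g_{cd}^2/N$ from type $d$ to type $c$. The matrix $M_{cd}=\alpha_dg_{cd}^2$ is assumed irreducible, and $\Lambda_1$ is its Perron eigenvalue. The $x_i(0)$ are independent centered Gaussians, independent of $\mathbf J$, with variance $\sigma_c$ in type $c$ and $\sigma\ne0$. A second copy has the same $\mathbf J$ and starts from $\tilde x(0)=rx(0)+\sqrt{1-r^2}\,x'(0)$, where $0\le r\le1$ and $x'(0)$ is an independent sample.

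Let $\Delta^r_c(t,s)$ be the limit of $N_c^{-1}\sum_{i\in c}x_i(t)\tilde x_i(s)$ as $N\to\infty$. Write $\Delta=\Delta^1$ and $q_c(t)=\Delta_c(t,t)$. For centered Gaussians $X,Y$ with variances $p,q$ and covariance $u$, put $F(p,q,u)=\langle\phi(X)\phi(Y)\rangle$. For a kernel $X$ with $D$ components, put

$$F[X]_c(t,s)=F\big(q_c(t),q_c(s),X_c(t,s)\big),\qquad \mathcal IX(t,s)=\int_0^t\!\!\int_0^se^{-(t-t')-(s-s')}X(t',s')\,ds'dt'.$$

The mean-field equation is

$$\Delta^r=r\sigma e^{-t-s}+\mathcal I\,\mathbf MF[\Delta^r],\tag{2}$$

and the firing-rate correlations converge to $C=F[\Delta]$. Since $F$ is Lipschitz, the solution is unique and continuous in $r$.

These limits hold in probability, uniformly on bounded time intervals. To see this, use Theorems 5.4 and F.4 of [15]. They concern any fixed finite program of linear combinations, polynomially bounded coordinatewise nonlinearities, and products with Gaussian matrices that may be reused but not transposed. Its empirical averages converge to Gaussian expectations, in which the covariance of $Wh$ and $Wh'$ is the normalized variance of $W$ times $\langle hh'\rangle$. The Euler scheme for the two copies is such a program, and it yields the discretization of (2). Because $\|\mathbf J\|$ is bounded with high probability, Gronwall's inequality controls the Euler error in the norm $N^{-1/2}|\cdot|$, uniformly in $N$.

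We measure the separation of the copies by

$$E=\Delta-\Delta^r,\qquad \delta(t)=\max_cE_c(t,t).$$

**Theorem 1.** *If $\Lambda_1\le1$, then $q(t)\to0$. If $\Lambda_1>1$, there are constants $K,\kappa,\lambda>0$ depending only on $\mathbf M$, and a time $t_\sigma$, such that for all $t\ge s\ge t_\sigma$ and all types $c,d$,*

$$K^{-1}e^{-(t-s)}\le\Delta_c(t,s)\le Ke^{-\kappa(t-s)},\qquad \Delta_d(t,s)\le K\Delta_c(t+1,s+1).\tag{3}$$

*For every $r<1$ the two copies separate exponentially,*

$$\delta(t)\ge K^{-1}\min\{1,\ \delta(s)e^{\lambda(t-s)}\},\tag{4}$$

*and become orthogonal: $\Delta^r_c(t,t)=O(e^{-\kappa t})$.*

The main assertion is the upper bound in (3). It implies that the average of a neuron's activity over a window of length $T$ has mean square $O(1/T)$, so no frozen component survives. The last inequality in (3) says that all types share one decay rate.

Until the end of the proof, $K$ and $\beta$ denote large and small positive constants that depend only on $\mathbf M$. We write $A\lesssim B$ for $A\le KB$.

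The identity $\tanh x=\int_0^\infty\sin(\zeta x)/\sinh(\pi\zeta/2)\,d\zeta$ gives

$$F(p,q,u)=\sum_{k\text{ odd}}b_k(p)b_k(q)u^k,\qquad b_k(p)=\frac1{\sqrt{k!}}\int_0^\infty\frac{\zeta^ke^{-\zeta^2p/2}}{\sinh(\pi\zeta/2)}\,d\zeta.\tag{5}$$

Each $b_k$ is positive and strictly decreasing, and $b_1(0)=1$. Gaussian integration by parts gives $\partial_uF=\langle\phi'\phi'\rangle\le1$ and $\partial_u^2F=\langle\phi''\phi''\rangle\le1$. In particular, $0\le F\le\min(1,u)$ for $u\ge0$.

Call a continuous kernel *positive* if each component is pointwise nonnegative and positive semidefinite. Positivity is preserved by sums, pointwise products, $\mathcal I$ and $\mathbf M$. By (5) and Picard iteration, $\Delta$ is positive.

Both $\Delta^r$ and $E$ are also positive. Iterate (2) from $X=0$ with $q$ held fixed. If $X$ and $\Delta-X$ are positive, then so are $F[X]$ and $F[\Delta]-F[X]$, since $\Delta^k-X^k=(\Delta-X)\sum_{j<k}\Delta^jX^{k-1-j}$. The property therefore passes to the next iterate and to the limit.

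Equation (2) gives $q_c(t)\le\sigma_ce^{-2t}+\sum_dM_{cd}$. Hence eventually $q_c\le q_+:=1+\max_c\sum_dM_{cd}$. By Cauchy–Schwarz, $\bar q=\limsup q$ satisfies $\bar q_c\le\sum_dM_{cd}F(\bar q_d,\bar q_d,\bar q_d)$. Now $F(q,q,q)<q$ for $q>0$. Pairing with the left Perron vector $v$ of $\mathbf M$ shows that $\bar q=0$ if $\Lambda_1\le1$. From here to the end of the proof, $\Lambda_1>1$.

Each of $\Delta$, $\Delta^r$ and $E$ has the form

$$X=X(0,0)e^{-t-s}+\mathcal IY,\qquad Y\text{ positive}.\tag{6}$$

Consequently

$$X(t+a,s+a')\ge e^{-a-a'}X(t,s)\qquad(a,a'\ge0).\tag{7}$$

Once $q\le q_+$, all three kernels also satisfy $Y\ge b_1(q_+)^2\mathbf MX$. By (7), this gives $X_c(t+h,s+h)\ge b_1(q_+)^2h^2e^{-2h}M_{cd}X_d(t,s)$. Following a path in the graph of $\mathbf M$ with $h=1/D$, we obtain

$$X_d(t,s)\lesssim X_c(t+1,s+1)\qquad\text{for all }c,d.\tag{8}$$

***Growth of perturbations.*** Fix a type $c$, a time $t$, and a continuous kernel $U$ with $0\le U\le1$. For $t',s'\le t$, define the Green function $\Omega=\sum_{n\ge0}\Omega^{(n)}$ by $\Omega_d^{(0)}(t',s')=\delta_{cd}e^{-(t-t')-(t-s')}$ and

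$$\Omega_d^{(n+1)}(t',s')=\int_{t'}^t\!\int_{s'}^te^{-(t''-t')-(s''-s')}\big[U_d\,(\mathbf M^T\Omega^{(n)})_d\big](t'',s'')\,ds''dt''.$$

The solution of $X=\mathcal I(S+\mathbf M(UX))$ then satisfies $X_c(t,t)=\iint\Omega\cdot S$. On a square of fixed size, $\Omega$ is a Lipschitz function of $U$ in the supremum norm. Put $\omega(t')=\sum_d\Omega_d(t',t')$. If $U$ is positive then so is $\Omega$, and

$$\sum_d\Omega_d(t',s')\le\sqrt{\omega(t')\omega(s')}.\tag{9}$$

Let $X$ be as in (6), and let $t_0\le t$. Split both integrals in $\mathcal IY$ at $t_0$. On $[t_0,t]^2$, the past then acts as a point source at the corner and a line source on each of two edges. This gives the identity

$$X_c(t,t)=\Phi_X(t_0)+\iint_{[t_0,t]^2}\Omega\cdot\big(Y-\mathbf M(UX)\big),\tag{10}$$

where

$$\Phi_X(t_0)=\Omega(t_0,t_0)\cdot X(t_0,t_0)+2\int_{t_0}^t\Omega(t_0,s)\cdot B(t_0,s)\,ds,\qquad B(t_0,s)=\int_0^{t_0}e^{-(t_0-t')}Y(t',s)\,dt'.\tag{11}$$

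In particular, if $Y\ge\mathbf M(UX)$ on the square, then

$$X_c(t,t)\ge\Omega(t_0,t_0)\cdot X(t_0,t_0).\tag{12}$$

We need one more inequality. The definition shows that $\Omega\ge e^{-2}\Omega(t_0,t_0)$ on $[t_0-1,t_0]^2$, and no row of $\mathbf M$ vanishes. Suppose that $Z\ge0$, and that every component of $Z$ is at least $z$ where $|t'-s'|\le1$. Then

$$z\,\omega(t_0)\lesssim\iint_{[t_0-1,t_0]^2}\Omega\cdot\mathbf MZ,\qquad z\int_{t_0+1}^t\omega\lesssim\iint_{[t_0,t]^2}\Omega\cdot\mathbf MZ.\tag{13}$$

The second bound follows by integrating the first. The hypothesis on $Z$ is needed only in the domain of integration.

**Lemma 1.** *There are $q_->0$, depending only on $\mathbf M$, and $t_\sigma$ such that $q_-\le q_c(t)\le q_+$ for all $c$ and all $t\ge t_\sigma$.*

*Proof.* Choose $q_0>0$ so that $b=b_1(q_0)^2$ satisfies $b\Lambda_1>1$, and put $V=v\cdot q$. If all variances are at most $q_0$ on $[t-L,t]$, then (12) with $U\equiv b$ gives

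$$V(t)\ge e^{-2L}\sum_n\frac{(b\Lambda_1L^2)^n}{n!^2}\,V(t-L).$$

We fix $L$ so large that the factor is at least 2. If instead some variance exceeds $q_0$ on $[t-L,t]$, then $V(t)\ge\beta$ by (7). Thus $V(t)\ge\min\{2V(t-L),\beta\}$ in both cases. Since $V>0$ on $[0,L]$, eventually $V\ge\beta$. Now apply (8). ∎

Together with (7) and (8), this proves all of (3) except the exponential upper bound. The next lemma shows that the linearized dynamics amplify by any prescribed factor within a bounded time.

**Lemma 2.** *Let $U=\partial_uF[\Delta]$. For every $A$ there is $L=L(A,\mathbf M)$ such that, for every $c$ and every $t\ge t_\sigma+L$, we have $\omega(t_0)\ge A$ for some $t_0\in[t-L,t]$.*

*Proof.* By (5), $U$ is positive, and $Z=U\Delta-F[\Delta]\ge\beta\Delta^3$ after time $t_\sigma$. Hence (13) applies with $z\gtrsim1$. By (10),

$$\Phi(k):=\Phi_\Delta(t-k)=q_c(t)+\iint_{[t-k,t]^2}\Omega\cdot\mathbf MZ$$

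is nondecreasing in $k$ and at least $q_-$.

For $1\le k\le L-2$, put $\Gamma=\Phi(k+2)-\Phi(k)$. Choose $k'\in[k,k+1]$ with $\Phi'(k')\le\Gamma$, and set $t_0=t-k'$. This choice and (13) give

$$\int_{t_0}^t(\Omega\cdot\mathbf MZ)(t_0,s)\,ds\le\Gamma,\qquad\omega(t_0)\lesssim\Gamma,\qquad\int_{t_0}^t\omega\lesssim\Phi(k+2).\tag{14}$$

Next we bound the line source. For $t'\le t_0$, we have componentwise

$$F[\Delta](t',s)\le\sqrt{\Delta(t',s)}\le e^{(t_0-t')/2}\sqrt{\Delta(t_0,s)},$$

by $F\le\min(1,u)$ and (7). Thus $B(t_0,s)\le2\mathbf M\sqrt{\Delta(t_0,s)}$. For $0<\eta\le1$ we have $\sqrt u\le\eta+\eta^{-5}u^3$. Inserting this in (11), and using (9), (14) and Cauchy–Schwarz, we find

$$\Phi(k)\le\Phi(k')\lesssim\eta^{-5}\Gamma+\eta\sqrt{k\,\Gamma\,\Phi(k+2)}.$$

Adding $\Gamma$ and absorbing the square root yields $\Phi(k+2)\lesssim(\eta^{-5}+\eta^2k)\Gamma$. With $\eta=k^{-1/7}$, this becomes

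$$\Phi(k+2)\ge(1+\beta k^{-5/7})\Phi(k).$$

Therefore $\Phi(L)\gtrsim\exp(\beta L^{2/7})$.

If $\omega<A$ throughout $[t-L,t]$, then (9), (11) and $B\lesssim1$ give $\Phi(L)\lesssim A(1+L)$. The two bounds are incompatible for large $L$. ∎

*Proof of (4).* Take $A$ large, $L=L(A,\mathbf M)$, and $t\ge s+L+1$. Suppose first that $\delta\le\epsilon_0$ on $[t-L,t]$. By positivity, $E\le\epsilon_0$ on the whole square $[t-L,t]^2$. Since $\partial_u^2F\le1$, on that square

$$F[\Delta]-F[\Delta^r]\ge(U-\epsilon_0)_+E.$$

Choose $\epsilon_0$ so small that replacing $U$ by $(U-\epsilon_0)_+$ changes $\omega$ by at most 1. Then (12), Lemma 2 and (8) give, for some $t_0\in[t-L,t]$,

$$\delta(t)\ge(A-1)\min_dE_d(t_0,t_0)\ge2\,\delta(t_0-1),$$

provided $A$ was chosen large enough.

If instead $\delta>\epsilon_0$ somewhere on $[t-L,t]$, then $\delta(t)\ge e^{-2L}\epsilon_0$ by (7). In both cases,

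$$\delta(t)\ge\min\Big\{2\inf_{[t-L-1,\,t-1]}\delta,\ \ e^{-2L}\epsilon_0\Big\}.$$

On $[s,s+L+1]$ we have $\delta\ge e^{-2L-2}\delta(s)$. Induction proves (4) with $\lambda=(\log2)/(L+1)$. ∎

***Loss of memory.*** We now show that copies which stay apart become orthogonal. Put $m(t)=\max_c\Delta_c^r(t,t)$.

**Lemma 3.** *Suppose that $\delta(t)\ge\epsilon_1>0$ for all $t\ge t_1$, where $t_1\ge t_\sigma$. Then $m(t)\le Ke^{-\beta(t-t_1)}$ for $t\ge t_1$. Here the constants depend only on $\mathbf M$ and $\epsilon_1$.*

*Proof.* Let $U=F[\Delta^r]/\Delta^r$, defined by the series (5). It is positive and at most 1. The kernel $Z=F[\Delta]-U\Delta$ is nonnegative. Its cubic term shows that $Z\gtrsim\Delta^2E$ after time $t_\sigma$. By (7) and (8), $Z\gtrsim1$ where $|t'-s'|\le1$ and $t',s'\ge t_1+1$.

Apply (10) to $X=\Delta$. Since $\Phi_\Delta\ge0$ and $q_c(t)\le q_+$, inequality (13) gives

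$$\int_{t_1+2}^t\omega\le K_1,\tag{15}$$

with $K_1$ independent of $t$.

Next apply (10) to $X=\Delta^r$. For this choice of $U$ the double integral vanishes. As $Y=\mathbf MF[\Delta^r]$ is positive semidefinite, Cauchy–Schwarz gives

$$B_d(t_0,s)^2\le\mathcal IY_d(t_0,t_0)\,Y_d(s,s)\lesssim m(t_0)m(s).$$

Combining this with (9), (11) and (15), we obtain, for $t_0\ge t_1+2$,

$$\Delta_c^r(t,t)\lesssim\Big(\omega(t_0)+\sqrt{K_1(t-t_0)\,\omega(t_0)}\Big)\sup_{[t_0,t]}m.\tag{16}$$

Let $t\ge t_1+2+L$. Because $\int_1^Ldk/k=\log L$, bound (15) provides $k\in[1,L]$ with $k\,\omega(t-k)\le K_1/\log L$. Take $t_0=t-k$ in (16). For a large fixed $L$, this gives

$$m(t)\le\tfrac12\sup_{t'\ge t-L}m(t').$$

Since $m\le q_+$, iteration proves the lemma. ∎

*End of the proof of Theorem 1.* For $r<1$ we have $\delta(t_\sigma)>0$, by (7). Then (4) and Lemma 3 give the exponential decay of $m$.

Now fix $t\ge s\ge t_\sigma$ and put $\tau=t-s$. The separation $\delta(s)$ is continuous in $r$. It vanishes at $r=1$. It is at least $q_-$ at $r=0$, where $\Delta^r=0$. We may therefore choose $r$ so that

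$$\delta(s)=q_-e^{-\lambda\tau/2}.$$

By (4), $\delta\gtrsim1$ from time $s+\tau/2$ onward. Lemma 3 then gives $m(t)\lesssim e^{-\beta\tau}$. Neither constant depends on $r$. Finally, $\Delta^r$ and $E$ are both positive semidefinite, so

$$\Delta_c(t,s)=\Delta_c^r(t,s)+E_c(t,s)\le\sqrt{q_+m(t)}+\sqrt{q_+\delta(s)}\lesssim e^{-\kappa\tau}.\qquad∎$$

By (7), the upper bound extends to all $t,s\ge0$, with a prefactor depending on $\sigma$. It also holds for the firing rates, since $0\le C\le\Delta$.

***Autocorrelation modes.*** The first derivatives of $\Delta$ are bounded. Hence every sequence $t_n\to\infty$ has a subsequence along which $\Delta(t_n+\cdot,t_n+\cdot)$ converges locally uniformly on $\mathbb R^2$. We call the result a *limit kernel*. It is positive and obeys (3). It solves (2) with $r=1$, no initial term, and integrals starting at $-\infty$. Thus no static or periodic autocorrelation is approached, even along a subsequence.

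**Theorem 2.** *Let $\Lambda_1>1$, and suppose that $q(t)$ converges to a vector $q^*$. Then $\Delta(t+\tau,t)$ converges, uniformly in $\tau\ge0$, to the solution of*

$$\Delta^*_c-(\Delta_c^*)''=\sum_dM_{cd}F(q_d^*,q_d^*,\Delta_d^*),\qquad\Delta^*(0)=q^*,\quad(\Delta^*)'(0)=0.\tag{17}$$

*The matrix $\tilde M_{cd}=M_{cd}\,b_1(q_d^*)^2$ has Perron eigenvalue $\tilde\Lambda<1$. Let $\tilde u$ be its right Perron vector, and put $\kappa_*=(1-\tilde\Lambda)^{1/2}$. For some $A>0$ and $\kappa'>\kappa_*$,*

$$\Delta^*(\tau)=A\,\tilde u\,e^{-\kappa_*\tau}+O(e^{-\kappa'\tau})\qquad(\tau\to\infty).\tag{18}$$

*Proof.* A limit kernel is $C^1$, has a continuous mixed derivative, and satisfies $(1+\partial_t)(1+\partial_s)\Delta=\mathbf MF[\Delta]$. It is symmetric and equals $q^*$ on the diagonal, so both first derivatives vanish there.

Extend each $F(q_d^*,q_d^*,\cdot)$ to a Lipschitz function on $\mathbb R$, and solve (17). The kernel $\Delta^*(t-s)$ satisfies the same equation and has the same data on the diagonal. Let $X$ be $e^{t+s}$ times the difference of the two kernels. Then

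$$|X(t,s)|\le K\iint_{s\le s'\le t'\le t}|X(t',s')|\,ds'dt',$$

and iteration gives $X=0$. All limit kernels therefore coincide. By (3), the convergence is uniform in $\tau$ and $\Delta^*$ decays exponentially.

Write (17) as $(1-\tilde{\mathbf M}-\partial_\tau^2)\Delta^*=\mathbf Mn$. By (5), $0<n_d\le K(\Delta_d^*)^3$. Pair this equation with the left Perron vector $\tilde v$ of $\tilde{\mathbf M}$ and integrate over $\mathbb R$. The result is $\tilde\Lambda<1$.

The matrix $H=1-\tilde{\mathbf M}$ has the simple eigenvalue $\kappa_*^2$, and all its other eigenvalues have larger real part. With $\tilde v\cdot\tilde u=1$, the Green function of $H-\partial_\tau^2$ is

$$\tfrac12H^{-1/2}e^{-\sqrt H|\tau|}=(2\kappa_*)^{-1}e^{-\kappa_*|\tau|}\,\tilde u\tilde v^T+O(e^{-\kappa''|\tau|}),\qquad\kappa''>\kappa_*.$$

If $\Delta^*$ decays at rate $\beta$, then $n$ decays at rate $3\beta$, and so $\Delta^*$ decays at every rate below $\min(3\beta,\kappa_*)$. After finitely many such steps, $n$ decays at a rate above $\kappa_*$. One more convolution gives (18), with $A=(2\kappa_*)^{-1}\int e^{\kappa_*\tau}\tilde v\cdot\mathbf Mn\,d\tau>0$. ∎

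For $D=1$, Theorem 2 says that the decaying solution of [1] is the only possible stationary limit.

For $D>1$, Ref. [2] associates a mode with each of the $D^\star$ eigenvalues of $\mathbf M$ whose real part exceeds 1. For $D^\star=1$ it predicts that $\Delta^*(\tau)$ is parallel to the Perron vector $u$ of $\mathbf M$. Kadmon and Sompolinsky observed that the nonlinearity couples the modes away from the transition [4]. Equation (18) shows that exactly one mode survives at long lags, whatever the value of $D^\star$.

It also shows that the prediction for $D^\star=1$ cannot be exact when $\mathbf M$ is invertible and has unequal row sums. If it were exact, $u$ would be an eigenvector of both $\mathbf M$ and $\tilde{\mathbf M}$. All $b_1(q_d^*)$, and hence all $q_d^*$, would then be equal. Since $q^*\propto u$, the row sums would be equal too.

***Applications.*** We now ask which waveforms can be composed from the activity of a single type $c$. Consider the readout $z(t)=\sum_{i\in c}w_i\phi(x_i(t))$. The weights may depend on $\mathbf J$ and $x(0)$, and $z$ is not fed back. For a target $f$, the *error* is $T^{-1}\int_0^T|z-f|\,dt$. The *cost* is $N_c|w|^2$, so weights of size $1/N_c$ have cost of order one. From here on, constants may also depend on $\sigma$, $f$ and $\epsilon$.

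**Theorem 3.** *Fix $\epsilon>0$. The following statements hold for every sufficiently large $T$, with probability tending to one as $N\to\infty$. The constants $A,\beta>0$ do not depend on $T$.*

*(i) If $\Lambda_1>1$ and $f$ is bounded and uniformly continuous, some readout has error at most $\epsilon$ and cost at most $AT$.*

*(ii) Let $f$ be continuous and periodic, with the mean of $|f|$ greater than $4\epsilon$. Every readout with error at most $\epsilon$ has cost at least $\beta T$ if $\Lambda_1>1$, and at least $e^{\beta T}$ if $\Lambda_1<1$.*

Part (i) rests on a nonstationary analogue of Wiener's theorem on the span of translates [16].

**Lemma 4.** *Let $\Lambda_1>1$. For every limit kernel, the functions $C_c(\cdot,s)$, $s\in\mathbb R$, span a dense subspace of $L^1(\mathbb R)$.*

*Proof.* Realize $\Delta_c$ as the covariance of $X_c(t)=\int_{-\infty}^te^{t'-t}\eta_c(t')\,dt'$, where $\eta_c$ is a centered Gaussian process with covariance $\sum_dM_{cd}C_d$. Then $X_c$ is $C^1$ in mean square, with bounded derivative.

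For any one type, write $p=q(t)$, $q=q(s)$, $u=\Delta(t,s)$ and $\rho=u/\sqrt{pq}$. For $\xi>0$, put $W_\xi(t,s)=\langle\phi(X(t))\sin(\xi X(s))\rangle$. The sine representation of $\phi$ gives

$$W_\xi=e^{-\xi^2q(1-\rho^2)/2}\int_0^\infty e^{-p(\zeta-\xi u/p)^2/2-\pi\zeta/2}\,\frac{1-e^{-2\zeta\xi u}}{1-e^{-\pi\zeta}}\,d\zeta\ \ge0.$$

The fraction is at most $K\xi u(1+\zeta)$. When $\rho\ge1/2$ and $\zeta,\xi\ge1$, it is bounded above and below by positive constants. Hence, for large $\xi$,

$$W_\xi\asymp e^{-\pi\xi u/(2p)-\xi^2q(1-\rho^2)/2}\quad(\rho\ge\tfrac12),\qquad W_\xi\le Ku\,e^{-\beta\xi^2}\quad(\rho\le\tfrac12).\tag{19}$$

Since $u/p=1+O(|t-s|)$ and $1-\rho^2=O((t-s)^2)$, we have in particular $W_\xi\ge\beta e^{-\pi\xi/2}$ for $|t-s|\le1/\xi$.

We first claim that neither $X_c(t)$, for $t>s$, nor $X_c'(s)$ is a multiple of $X_c(s)$. Either relation would give $\int\eta_c\,d\mu=0$ for a measure

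$$\mu=\mu_1+a\,e^{t'}\mathbf 1_{t'<s}\,dt'.$$

Here $a$ is real, and $\mu_1$ is a nonzero positive measure of compact support. Choose $d$ with $M_{cd}>0$. Taking variances shows that $\int\phi(X_d)\,d\mu=0$.

If $a=0$, this contradicts $C_d>0$. If $a\ne0$, use (3) to choose $s_*<s-1$ such that $\rho_d(t',s_*)\le1/2$ on the support of $\mu_1$. Multiply the relation by $\sin(\xi X_d(s_*))$ and average. By (19), the contribution of $\mu_1$ is $O(e^{-\beta\xi^2})$. The remaining integrand has one sign, and its integral has modulus at least $e^{-K\xi}$. For large $\xi$ this is a contradiction, which proves the claim.

The claim and (3) imply that, for each fixed $s$, there is $\beta_s>0$ with

$$1-\rho_c(t,s)^2\ge\beta_s\min\{1,(t-s)^2\}.\tag{20}$$

Now let $h$ be bounded, with $\int h(t)C_c(t,s)\,dt=0$ for all $s$. By the Hahn–Banach theorem it suffices to show that $h=0$. Put $\chi_\ell(t)=(1-|t|/\ell)_+$. By exponential decay,

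$$\Big\langle\Big(\int\chi_\ell\,h\,\phi(X_c)\,dt\Big)^2\Big\rangle=-\frac12\iint\big(\chi_\ell(t)-\chi_\ell(s)\big)^2h(t)h(s)C_c(t,s)\,dt\,ds=O(1/\ell).$$

Testing against $\sin(\xi X_c(s))$ and letting $\ell\to\infty$ gives $\int h(t)W_\xi(t,s)\,dt=0$.

Fix $s$. The set of $t$ with $\rho\ge1/2$ is bounded. On this set, (19) and (20) bound $e^{\pi\xi/2}W_\xi$ by $K_se^{-\xi^2(t-s)^2/K_s}$, for some constant $K_s$. Off this set, its integral is $O(e^{-\beta\xi^2})$. Its total integral is at least $\beta/\xi$. After normalization, $W_\xi(\cdot,s)$ is therefore an approximate identity with a Gaussian majorant, up to a remainder that vanishes in $L^1$. Hence $h(s)=0$ at every Lebesgue point. ∎

*Proof of Theorem 3.* (i) Fix $a,\epsilon'>0$. We claim that there is $A_0$ with the following property. For every $t\ge A_0$ there is a finitely supported signed measure $\nu_t$ on $[t-A_0,t+A_0]$, of total variation at most $A_0$, such that

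$$\int_0^\infty\Big|\int C_c(t',s)\,d\nu_t(s)-\mathbf 1_{[t,t+a]}(t')\Big|\,dt'\le\epsilon'a.$$

Otherwise, choose a failing time $t_n\ge n$ for each $A_0=n$, and pass to a limit kernel. Lemma 4 supplies a measure for that kernel with error less than $\epsilon'a$. By local uniform convergence and the uniform exponential decay, its translate by $t_n$ works for large $n$. This is a contradiction.

Choose $a$ so that $f$ varies by at most $\epsilon/4$ on intervals of length $a$. Choose $\epsilon'$ with $\epsilon'\|f\|_\infty\le\epsilon/4$. With $t_j=A_0+ja$ for $j\ge0$, put

$$\nu=\sum_{t_j<T}f(t_j)\,\nu_{t_j},\qquad w_i=N_c^{-1}\int\phi(x_i(s))\,d\nu(s).$$

As $N\to\infty$, the readout converges to $\int C_c(t,s)\,d\nu(s)$, whose error is at most $\epsilon/2+O(1/T)$. The cost converges to $\iint C_c\,d\nu\,d\nu$. This is $O(T)$, because $|\nu|$ has bounded mass on unit intervals and $C_c$ decays exponentially.

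(ii) The error bound forces $\int_{T/2}^T|z|\,dt\ge\beta T$. If $\Lambda_1>1$, the Schur test and Theorem 1 bound the norm of the integral operator $C_c$ on $L^2[0,T]$, uniformly in $T$. So $\int_0^Tz^2\,dt$ is at most a constant times the cost, and the cost is at least $\beta T$.

If $\Lambda_1<1$, comparison of (2) with its linearization gives $v\cdot q(t)\le e^{-2(1-\sqrt{\Lambda_1})t}\,v\cdot\sigma$. Since $z(t)^2\le N_c|w|^2\,(q_c(t)+o(1))$, the cost is exponentially large. ∎

In the neurogenesis model of [2], mature neurons have gain $g<1$ among themselves. All connections involving a young fraction $\alpha_1$ have gain $\gamma$. The condition $\Lambda_1>1$ reads

$$\alpha_1\alpha_2\gamma^4>(1-\alpha_1\gamma^2)(1-\alpha_2g^2).$$

It holds for all small $\alpha_1$ if $\gamma=\gamma_0\alpha_1^{-1/4}$ with $\gamma_0^4>1-g^2$, although the mean gain then tends to $g<1$. By Theorem 3, an arbitrarily small young population lowers the cost of a periodic target from exponential to linear in its duration. This remains true when only the mature neurons are read out.

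All of these results take $N\to\infty$ before the long-time limit, and the rates in Theorem 1 are not sharp. We have not proved that the variances converge. Theorem 2 is conditional on that convergence, while Theorems 1 and 3 do not use it. Theorem 3 concerns one given trajectory, and does not address the stability of the feedback learning rule [17] used in [2].

---

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] J. Aljadeff, M. Stern and T. Sharpee, Phys. Rev. Lett. **114**, 088101 (2015); arXiv:1407.2297.

[3] A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).

[4] J. Kadmon and H. Sompolinsky, Phys. Rev. X **5**, 041030 (2015).

[5] D. G. Clark, arXiv:2610.12426.

[6] H. A. Wang and W. P. Dai, arXiv:2610.14922.

[7] A. Yadav, V. Shaidurov and J. Kadmon, arXiv:2606.08805.

[8] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

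[9] T. Cabana and J. Touboul, J. Stat. Phys. **153**, 211 (2013).

[10] J. Alt, L. Erdős and T. Krüger, Probab. Math. Phys. **2**, 221 (2021).

[11] L. Erdős, T. Krüger and D. Renfrew, SIAM J. Math. Anal. **50**, 3271 (2018).

[12] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[13] I. Benjamini, G. Kalai and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999).

[14] R. Datko, SIAM J. Math. Anal. **3**, 428 (1972).

[15] G. Yang, arXiv:1910.12478.

[16] N. Wiener, Ann. of Math. **33**, 1 (1932).

[17] D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).
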